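# On the Price of the Triangle Inequality in Clustering Temporal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based clustering of event streams needs streams from different classes to lie farther apart than streams from the same class. Zhang, Fang and Yu (2024) designed a spline distance for this purpose and checked that it is a metric, so that it could drive $K$-means++. We ask how many periods of data the *best possible* metric needs to make between-class distances $C$ times larger than within-class distances. The answer jumps at $C=2$. For Poisson intensities spanned by $H$ splines and separated by $\Delta$, it is of order $\sqrt H/\Delta^2$ when $C\le2$ and of order $C^2H/\Delta^2$ when $C>2$. For Hellinger separation we find the exact asymptotic constant, which is a step function of $C$. We also prove that $K$-means++ seeding with the best metric needs order $HK\log K/\Delta^2$ periods to recover $K$ classes. Without the triangle inequality, order $\sqrt H\log N/\Delta^2$ periods suffice for $N$ streams.

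## 1 Introduction

Viewing logs and listening histories give, for each user, a stream of event times with a daily rhythm. There are two main ways to group users by that rhythm. One fits a mixture of point processes (Xu and Zha, 2017). The other defines a distance between streams and passes it to a general clustering routine. Zhang, Fang and Yu (2024), abbreviated ZFY below, combine the two. They fit a periodic cubic spline to each stream, compare the fits in a normalized $L^1$ distance, and run $K$-means++ with this distance to initialize a robust EM algorithm.

The triangle inequality guides their design. They set aside goodness-of-fit statistics because these are not metrics, and they use the inequality to analyze the seeding as the number of periods $L$ tends to infinity. That analysis does not say how large $L$ must be, whether a different metric could do better, or what is lost by insisting on a metric.

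In this work we answer these questions by optimizing over all metrics on event streams. We call the ratio of between-class to within-class distance the *contrast*. The contributions are as follows.

(a) For every class of intensities, contrast at most 2 is equivalent to two-sample testing. Any contrast above 2 yields an estimator of the intensity.

(b) In the spline model we determine the cost of every contrast up to constants. Above 2, ZFY's distance is rate-optimal among all metrics when separation is measured by its population version.

(c) For Hellinger separation we determine the exact asymptotic constant. It is attained by rounding a plug-in distance up to an integer. We also find the larger constant that applies to kernel distances.

(d) We determine the number of periods that $K$-means++ seeding needs with the best metric. The same algorithm can need far fewer with a dissimilarity that is not a metric.

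Section 2 gives the setting and related work. Section 3 constructs the distances, Section 4 states the main results, and Section 5 concludes. All proofs are in the supplementary sections.

## 2 Preliminary

### 2.1 Data Format

We take the period to be 1. A stream is a finite subset of $[0,L)$, where $L$ is an integer. Let $P_\lambda$ be the law of the Poisson process on $[0,L)$ with periodic intensity $\lambda$. Norms and integrals of intensities are taken over one period.

Let $\kappa_1,\dots,\kappa_H$ be the periodic cubic B-splines with equally spaced knots. They are nonnegative and sum to one, and $\kappa_i$ is supported on $[(i-1)/H,(i+3)/H]$ modulo 1. For fixed $0<\tau<\Omega$, the spline model is
$$\Lambda_H=\Big\{\sum_{i=1}^H b_i\kappa_i:\ \tau\le b_i\le\Omega\Big\}.$$
Separation between intensities is measured by a distance $\rho$, which is one of
$$h(\lambda,\mu)=\|\sqrt\lambda-\sqrt\mu\|_2,\qquad \rho_1(\lambda,\mu)=\Big\|\frac{\lambda}{\sqrt{\int\lambda}}-\frac{\mu}{\sqrt{\int\mu}}\Big\|_1,$$
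with $0/0=0$. The second is the population version of ZFY's distance. We have $\rho_1\le3h$. Indeed, let $f,g$ be the two square roots, with $\|f\|_2\ge\|g\|_2$. The function inside $\rho_1$ is, up to sign,
$$(f^2-g^2)/\|f\|_2+g^2\big(1/\|f\|_2-1/\|g\|_2\big),$$
and the two terms have $L^1$ norms at most $2h$ and $h$.

The Hellinger affinity of $P_\lambda$ and $P_\mu$ is $e^{-Lh^2/2}$, where $h=h(\lambda,\mu)$. Le Cam's inequalities therefore give
$$\mathrm{TV}(P_\lambda,P_\mu)\le\sqrt L\,h,\qquad 1-\mathrm{TV}(P_\lambda,P_\mu)\ge\tfrac12e^{-Lh^2}.\tag{1}$$

### 2.2 Contrast

By a *metric* we mean a finite, jointly measurable pseudometric on streams. It may depend on the model and on all problem parameters, and it need not be computable. It sees only the two streams that it compares.

**Definition.** Fix a class $\Lambda$ of intensities, a separation $\Delta$ and an error level $\delta$. A metric $d$ has *contrast* $C>1$ if there is $r>0$ such that, for all $\lambda,\mu\in\Lambda$,
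$$P_\lambda\otimes P_\lambda(d\le r)\ge1-\delta,\qquad P_\lambda\otimes P_\mu(d\ge Cr)\ge1-\delta\quad\text{if }\rho(\lambda,\mu)\ge\Delta .$$
We write $L^*(C)$ for the least $L$ at which such a metric exists.

One then exists at every larger $L$, since periods can be ignored.

### 2.3 Testing and Learning

It is well known that testing whether two distributions agree is cheaper than learning them (Ingster and Suslina, 2003; Batu et al., 2013). Fromont, Laurent and Reynaud-Bouret (2013) treat Poisson processes. Even estimating the $L^1$ distance between two discrete distributions is cheaper than learning (Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). The testing rate and the estimation rate used below are classical. Our question is where the triangle inequality places a statistic relative to them.

### 2.4 Clustering

Standard distances lose contrast in high dimension (Beyer et al., 1999; Hall, Marron and Neeman, 2005), and Lloyd's algorithm can fail there (Lederman et al., 2026). Sarkar and Ghosh (2020) repair distance-based methods with a dissimilarity that uses the whole sample. These results leave open whether a better distance between two observations exists.

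For $K$-means++, Arthur and Vassilvitskii (2007) proved a logarithmic approximation ratio and a matching lower bound. Reddy (2026) and Kaplan and Naori (2026) sharpen the constants, and Ostrovsky et al. (2012) analyze such seeding on separated data. In these lower bounds the adversary chooses the geometry. In ours the analyst chooses it, and the adversary picks only the intensities. We know of no earlier bound of this kind.

## 3 Distances and Seeding

### 3.1 Distances Built from Splines

Let $\hat\lambda_S$ be a measurable maximizer of $\sum_{t\in S}\log\lambda(t)-L\int\lambda$ over splines with nonnegative coefficients. Define
$$\hat d_\rho(S,S')=\rho(\hat\lambda_S,\hat\lambda_{S'}).$$
At the maximizer, $L\int\hat\lambda_S$ equals the number of events. So $\hat d_{\rho_1}$ is ZFY's distance up to a constant factor. Since the ceiling function is monotone and subadditive, the *rounded distance* $\lceil\hat d_h/r\rceil$ is also a metric for every $r>0$.

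Unless stated otherwise, $c$ and the constants implied by $\lesssim$ and $\asymp$ depend only on $\tau$ and $\Omega$.

**Proposition 1.** For $\lambda\in\Lambda_H$ and all $L$, we have $E_\lambda\exp\{cLh^2(\hat\lambda_S,\lambda)\}\le2^H$. In particular $E_\lambda h^2(\hat\lambda_S,\lambda)\lesssim H/L$.

### 3.2 Distances Built from Tests

A *test* is a measurable symmetric function $\varphi(S,S')\in\{0,1\}$ with $\varphi(S,S)=0$. It has error $\delta$ if, with probability at least $1-\delta$, it returns 0 when $\lambda=\mu$ and returns 1 when $\rho(\lambda,\mu)\ge\Delta$.

**Proposition 2.** For $\Delta\le1$ and $\delta\le1/10$, there is a test with error $\delta$ on $\Lambda_H$ that uses $L\lesssim\sqrt H\log(1/\delta)/\Delta^2$ periods.

### 3.3 Initialization

Suppose there are $K$ classes whose intensities lie in $\Lambda_H$ and are pairwise $\Delta$-separated. Each class contributes $n\ge2$ independent streams, and $N=Kn$. This is the input to ZFY's seeding step after a perfect removal of outliers.

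The first seed is uniform among the $N$ streams. Each later seed is drawn with probability proportional to $D(S)^2$, where $D(S)$ is the distance from $S$ to the nearest current seed. The seeding *succeeds* if the $K$ seeds come from different classes and every stream is strictly closest to the seed of its own class. A run in which all weights vanish prematurely counts as a failure.

Let $L_{\rm seed}(p)$ be the least $L$ at which some metric succeeds with probability at least $p$ for all such intensities.

## 4 Theoretical Results

The first result needs no structure on the intensities.

**Theorem 1.** Let $\Lambda$ be any class of integrable intensities, and let $\delta\le1/4$.

(a) For $1<C\le2$, a metric with contrast $C$ exists if and only if a test with error $\delta$ exists.

(b) If a metric with contrast $C>2$ exists, then an estimator $\tilde\lambda$ based on one stream satisfies $\sup_{\lambda\in\Lambda} P_\lambda\{\rho(\tilde\lambda,\lambda)\ge\Delta\}\le2\delta$.

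(c) Let $\rho=h$. If an estimator based on $L_0$ periods satisfies $\sup_{\lambda\in\Lambda} E_\lambda h^2(\tilde\lambda,\lambda)\le\Delta^2/16$, then $L^*(C)\le\lceil2C^2/\delta\rceil L_0$.

For example, the $L^1$ distance between two distributions on $H$ points can be estimated to a small fixed accuracy from $O(H/\log H)$ samples, whereas learning takes order $H$. By part (b), applied to histograms, no estimator with the former sample size can be a metric.

Our sharp results concern the spline model.

**Assumption 1.** $\Lambda=\Lambda_H$ with $H\ge5$, $\rho\in\{h,\rho_1\}$, $\delta\le1/10$, and $\Delta\le\Delta_0$ for a sufficiently small constant $\Delta_0=\Delta_0(\tau,\Omega)$.

Some bound on $\Delta$ is necessary, because $\Lambda_H$ has bounded diameter.

**Theorem 2.** Under Assumption 1,
$$\frac{\sqrt H}{\Delta^2}\lesssim L^*(C)\lesssim\frac{\sqrt H\log(1/\delta)}{\Delta^2}\qquad(1<C\le2),$$
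$$L^*(C)\asymp\frac{C^2\,(H+\log(1/\delta))}{\Delta^2}\qquad(C>2).$$
The second rate is attained by $\hat d_\rho$.

The constants do not depend on $C$. At a fixed error level, raising the contrast from 2 to 2.01 thus multiplies the required observation time by order $\sqrt H$.

The next theorem shows that there is a further jump at every larger integer. Let $L^*_{\rm ker}(C)$ be the analogue of $L^*(C)$ for *kernel distances* $\|\Psi(S)-\Psi(S')\|$, where $\Psi$ is a measurable map into a separable Hilbert space.

**Theorem 3.** Let Assumption 1 hold with $\rho=h$. Fix $C>1$ and put $q=\lceil C\rceil$. The limits in $\Delta$ below may be read as either lower or upper limits.

(a) If $\delta<1/q$, then
$$\lim_{H\to\infty}\lim_{\Delta\to0}\frac{\Delta^2L^*(C)}{H}=\frac{q(q-2)}2 .$$
The rounded distance attains this constant.

(b) For kernel distances,
$$\lim_{\delta\to0}\lim_{H\to\infty}\lim_{\Delta\to0}\frac{\Delta^2L^*_{\rm ker}(C)}{H}=\frac{C^2-1}2 .$$
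The distance $\hat d_h$ attains this constant.

The constant in (a) is $0$ on $(1,2]$, $3/2$ on $(2,3]$ and $4$ on $(3,4]$. The constant in (b) is strictly larger for every $C$.

The last theorem concerns the seeding itself and assumes nothing about contrast.

**Theorem 4.** Let Assumption 1 hold, fix $p\in(0,1)$, and allow constants to depend on $p$. There are $K_0,c_0$ such that, for $K\ge K_0$, $n\ge2$ and $H\ge c_0\log N$,
$$L_{\rm seed}(p)\asymp\frac{HK\log K}{\Delta^2}.$$
This rate is attained by $\hat d_\rho$. If the test of Proposition 2 is used in place of a metric, the same seeding succeeds with probability at least $p$ using $L\lesssim\sqrt H\log N/\Delta^2$ periods.

The triangle inequality therefore costs this algorithm a factor of order at least $\sqrt H\,K\log K/\log N$ in observation time.

## 5 Conclusion

A metric on event streams can reach contrast 2 by testing, but it must learn the intensity to go further. Beyond that point plug-in spline distances are rate-optimal, and rounding gives the optimal constant under Hellinger separation. To improve the rate of ZFY's initialization in the regime of Theorem 4, one must change the seeding rule, let the distance use other streams, or give up the triangle inequality.

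Three questions remain open. (i) Theorem 3 takes an iterated limit, and we do not know the constant for fixed $\Delta$ or for $\rho_1$. (ii) Theorem 4 concerns exact recovery by the seeds, and says nothing about what later EM iterations can repair. (iii) For a general class $\Lambda$, parts (b) and (c) of Theorem 1 leave the dependence on $C$ undetermined.

---

# Supplementary Material

## A Proof of Propositions

**Proof of Proposition 1.** Fold the events onto one period, and let $M$ be their counting measure minus $L\lambda(t)\,dt$. Put
$$f=\hat\lambda_S-\lambda,\qquad \bar\lambda=(\hat\lambda_S+\lambda)/2,\qquad g=f/\bar\lambda\in[-2,2].$$
The log-likelihood is concave on the segment from $\lambda$ to $\hat\lambda_S$ and is largest at $\hat\lambda_S$. Its derivative at the midpoint is therefore nonnegative, which rearranges to
$$\frac L2\int f^2/\bar\lambda\le\int g\,dM.\tag{2}$$

Let $\ell=L/H$. For each knot interval $I$, set
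$$A_I=L\int_If^2/\bar\lambda,\qquad f_I=\sup_I|f|,\qquad g_I=\sup_I|g|,\qquad Z_I=\sup_{x\in I}|M(I\cap[0,x])|.$$
On $I$ the function $f$ is a cubic, so $\int_If^2\gtrsim f_I^2/H$. Also $\tau/2\le\bar\lambda\le\Omega+f_I$. Hence $A_I\gtrsim\ell\min(1,f_I^2)\gtrsim\ell g_I^2$.

As a ratio of cubics, $g$ has at most five monotone pieces on $I$. Integration by parts gives $|\int_Ig\,dM|\le11g_IZ_I$, so (2) yields $\sum_IA_I\le22\sum_Ig_IZ_I$. Using $g_I\le2$, we get
$$Lh^2(\hat\lambda_S,\lambda)\le\sum_IA_I\le\sum_I(44g_IZ_I-A_I)\lesssim\sum_I\min(Z_I^2/\ell,\,Z_I).$$

The maximal Bernstein inequality gives $P(Z_I\ge x)\le2\exp\{-x^2/(2\Omega\ell+2x)\}$. So the $H$ summands on the right are independent, and each exceeds $y$ with probability at most $2e^{-cy}$. The exponential bound follows, and Jensen's inequality gives the second claim. ∎

**Proof of Proposition 2.** Let $e_1,\dots,e_H$ be an $L^2$-orthonormal basis of the spline space. From $b$ periods of a stream, form the vector $(b^{-1}\sum_te_i(t))_{i\le H}$. Its mean is the coordinate vector of $\lambda$, and its covariance is at most $(\Omega/b)I$.

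Take the difference of these vectors for the two streams, on each of two disjoint groups of $b$ periods. This gives independent vectors $W_1,W_2$ with
$$E\langle W_1,W_2\rangle=\|\lambda-\mu\|_2^2,\qquad \mathrm{Var}\langle W_1,W_2\rangle\le4\Omega^2H/b^2+4\Omega\|\lambda-\mu\|_2^2/b .$$
Separated pairs have $\|\lambda-\mu\|_2^2\ge4\tau h^2\ge4\tau\Delta^2/9$. Return 1 when $\langle W_1,W_2\rangle>2\tau\Delta^2/9$. By Chebyshev's inequality, the error is at most $1/4$ for some $b\asymp\sqrt H/\Delta^2$. Now take a majority over $O(\log(1/\delta))$ repetitions. ∎

## B Proof of Theorem 1

Whenever a metric with contrast $C$ is given, we rescale it so that $r=1$.

(a) A metric gives the test $\mathbf 1\{d>1\}$. Conversely, given a test, put $d=1+\varphi$ off the diagonal and $d=0$ on it. All nonzero values lie in $\{1,2\}$, so $d$ is a metric, and it has contrast 2. This device is familiar from hardness proofs for clustering (e.g. Gonzalez, 1985).

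(b) We adapt the majority-ball argument of Nemirovski and Yudin (see Hsu and Sabato, 2016). Let $B(s,t)$ denote a closed $d$-ball, and put
$$G_\lambda=\{s:P_\lambda(B(s,1))>1/2\}.$$
These sets have three properties.

- **(G1)** $P_\lambda(G_\lambda)\ge1-2\delta$, by Markov's inequality.
- **(G2)** Any two points of $G_\lambda$ are within distance 2, because their unit balls intersect.
- **(G3)** If $G_\lambda\cap G_\mu\ne\emptyset$, then $\rho(\lambda,\mu)<\Delta$. Indeed, a common point gives $P_\lambda\otimes P_\mu(d\le2)>1/4\ge\delta$, while $C>2$.

Fix an $L^1$-dense sequence in $\Lambda$. Let $\tilde\lambda(S)$ be its first member $\mu$ with $S\in G_\mu$, or an arbitrary fixed member if there is none. By (1), $\mu\mapsto P_\mu$ is continuous in total variation, so such a member exists whenever $S\in G_\lambda$. Now (G1) and (G3) prove the claim.

(c) Split the stream into $b=\lceil2C^2/\delta\rceil$ groups of $L_0$ periods. Let $\Psi(S)\in L^2$ be the average of $\sqrt{\tilde\lambda}$ over the groups, and put $d=\|\Psi(S)-\Psi(S')\|_2$.

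The mean of $\Psi$ is within $\Delta/4$ of $\sqrt\lambda$, so separated intensities give means at least $\Delta/2$ apart. After centering, $\Psi(S)-\Psi(S')$ has second moment at most $\Delta^2/(8b)$. Its norm is thus at most $r=\Delta/(4C)$ with probability at least $1-\delta$. Finally, $\Delta/2-r\ge Cr$. ∎

## C Proof of Theorem 2

**Upper bounds.** For $C\le2$, combine Proposition 2 with Theorem 1(a). For $C>2$, take $L$ to be a large multiple of $C^2(H+\log(1/\delta))/\Delta^2$. By Proposition 1, both fitted intensities have $\rho$-error at most $\Delta/(4C)$ with probability at least $1-\delta$. Then $\hat d_\rho$ has contrast $C$ with $r=\Delta/(2C)$.

**A family of intensities.** Put $m=\lfloor H/5\rfloor$, $\lambda_0=(\tau+\Omega)/2$ and $\psi_j=\kappa_{5j-4}-\kappa_{5j-3}$. The $\psi_j$ live on disjoint blocks of length $5/H$. They satisfy $\int\psi_j=0$, $|\psi_j|\le1$ and $\|\psi_j\|_1\asymp1/H$. For $a\in[-1,1]^m$, let
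$$\lambda_a=\lambda_0+A\sum_ja_j\psi_j,\qquad P_a=P_{\lambda_a}.$$
Since $\rho\ge\rho_1/3$, we can take $A$ to be a constant multiple of $\Delta$ such that
$$\|a-a'\|_1\ge m/100\quad\Longrightarrow\quad\rho(\lambda_a,\lambda_{a'})\ge\Delta.\tag{3}$$
For small $\Delta_0$, every $\lambda_a$ lies in $\Lambda_H$. By (1),
$$\mathrm{TV}(P_a,P_{a'})\le\frac R2\|a-a'\|_2,\qquad R:=A\sqrt{\frac{5L}{\tau H}}\asymp\Delta\sqrt{L/H}.\tag{4}$$
The events in different blocks are independent, and the law in block $j$ depends only on $a_j$. Events outside the blocks have a fixed law and are generated independently in all couplings below.

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer, applied coordinatewise. Let $x$ be uniform on $\mathbb R/\mathbb Z$, or on its subgroup of even order $J$. Then $\langle x\rangle\in[0,1/2]$ has variance $1/48$ or $1/48+1/(6J^2)$, respectively. Two independent copies therefore differ by at least $1/12$ in mean absolute value. If $a,a'$ have independent coordinates of this form, Hoeffding's inequality and (3) give
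$$P\{\rho(\lambda_a,\lambda_{a'})<\Delta\}\le e^{-m/25}.\tag{5}$$

**Lower bound for $C\le2$.** This is Ingster's argument. Let $\sigma,\sigma'$ be independent and uniform on $\{\pm1\}^m$. Then
$$1+\chi^2(EP_\sigma,P_0)=E\exp\Big\{\frac{LA^2}{\lambda_0}\sum_j\sigma_j\sigma_j'\|\psi_j\|_2^2\Big\}\le e^{cL^2\Delta^4/H}.$$
By (3), a test forces $\mathrm{TV}(EP_\sigma,P_0)\ge4/5$. Hence $L\gtrsim\sqrt H/\Delta^2$.

**Overview of the lower bound for $C>2$.** We join separated intensities by a path of about $R$ short steps. A union bound over the steps would be useless when $C\gg1/\delta$. We therefore use concentration to bound the expected length of each step. The basic step comes from the following coupling.

**Lemma 1.** Let $a^+,a^-\in[-1,1]^m$ satisfy $R\|a^+-a^-\|_\infty\le1$. For $\sigma\in\{\pm\}^m$, put $a^\sigma=(a_j^{\sigma_j})_j$. There is a triple $(\sigma,\sigma',S)$ such that $\sigma,\sigma'$ are independent and uniform, $S\mid\sigma\sim P_{a^\sigma}$, and $S\mid\sigma'\sim P_{a^{\sigma'}}$.

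**Proof.** By (4), the two possible laws of block $j$ have total variation at most $1/2$. So they can be written as $\frac12\nu_j+\frac12\nu_j^\pm$ for probability measures $\nu_j,\nu_j^\pm$. Draw the block from $\nu_j$ if $\sigma_j\ne\sigma'_j$, and from $\nu_j^{\sigma_j}$ otherwise. ∎

Now let $d$ have contrast $C>2$.

**Step 1: $R>1$.** Otherwise apply Lemma 1 with $a^-=0$ and $a^+=(1,\dots,1)$. By (G1) and (G3), the two intensities are less than $\Delta$ apart with probability at least $1-4\delta\ge3/5$. But $\sigma$ and $\sigma'$ differ in at least $m/2$ places with probability at least $1/2$. This contradicts (3).

**Step 2: $C\lesssim R$.** Put $J=\lceil R\rceil$. For each $\theta$ in the torus $(\mathbb R/\mathbb Z)^m$, Fubini's theorem gives a unit ball of $P_{\langle\theta\rangle}$-mass at least $9/10$. By (4) and compactness, there is a measurable map $\theta\mapsto z_\theta$, taking finitely many values, with $P_{\langle\theta\rangle}(B(z_\theta,1))\ge4/5$.

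Define $d_0(\theta,\theta')=d(z_\theta,z_{\theta'})$. If $\|\theta-\theta'\|_2\le1/J$, the two balls have $P_{\langle\theta\rangle}$-masses at least $4/5$ and $3/10$, so they intersect. Subdividing a segment gives
$$d_0(\theta,\theta')\le2+2J\|\theta-\theta'\|_2.\tag{6}$$

Fix $x$ in the torus. Let $U,U'$ be independent and uniform on $[0,1]^m$, and put
$$F(U,U')=d_0(x+U/J,\;x+U'/J).$$
Condition on the unordered pairs $\{U_j,U'_j\}$. Then $(U,U')=(U^\sigma,U^{-\sigma})$, where the uniform sign vector $\sigma$ selects one member of each pair. Let $\sigma'$ be an independent uniform sign vector.

The stream given by Lemma 1 lies in both relevant unit balls with probability at least $3/5$. Hence $P\{F(U^\sigma,U^{\sigma'})\le2\}\ge3/5$. The same holds with $-\sigma$ in place of $\sigma$. By the triangle inequality,
$$P\{F(U,U')\le4\}\ge1/5.$$

Let $f$ be the Euclidean distance in $[0,1]^{2m}$ to the set $\{F\le4\}$. The Poincaré inequality on the cube gives $\mathrm{Var}f\le\pi^{-2}$. Since $f$ vanishes with probability at least $1/5$, we have $(Ef)^2/5\le\pi^{-2}$, so $Ef\le1$. By (6), $F\le8+4f$. Therefore $EF\le12$ for every $x$.

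Now take $x$ uniform. Then $\theta=x+U/J$ is uniform and independent of $V=U'-U$. All the pairs $(\theta+iV/J,\ \theta+(i+1)V/J)$ have the same law, so
$$E\,d_0(\theta,\theta+V)\le12J.$$
Modulo 1, $V$ is uniform, so $\theta$ and $\theta+V$ are independent. By (5), their intensities are separated with probability at least $1-e^{-1/25}>0.03$.

For a separated pair, two independent streams lie in their respective unit balls with probability at least $16/25>\delta$. This forces $d_0\ge C-2$. Thus $0.03(C-2)\le12J$. Together with Step 1, this gives $L\gtrsim C^2H/\Delta^2$.

**Step 3: dependence on $\delta$.** Put $k=\lceil C/2\rceil-1$, so that $C/4\le k<C/2$. Consider the constant intensities $\mu_i=(\sqrt{\lambda_0}+i\Delta/k)^2$ for $0\le i\le k$. For both choices of $\rho$, we have $\rho(\mu_0,\mu_k)=\Delta$.

Suppose $L\Delta^2/k^2<\log(1/(8\delta))$. By (1), consecutive laws have total variation below $1-4\delta$. So (G1) provides points $s_i\in G_{\mu_{i-1}}\cap G_{\mu_i}$ for $1\le i\le k$. By (G2), $d(s_1,s_k)\le2(k-1)$. Hence $P_{\mu_0}\otimes P_{\mu_k}(d\le2k)>1/4$, which contradicts $2k<C$. Therefore $L\gtrsim C^2\log(1/\delta)/\Delta^2$. ∎

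## D Proof of Theorem 3

For fixed $H$, the periods are i.i.d. observations from a smooth parametric model with Fisher information $(\int\kappa_i\kappa_j/\lambda)_{i,j}$. We use two classical facts as $L\to\infty$.

First, the maximum likelihood estimator is asymptotically normal with the inverse information as covariance, uniformly on compact sets of interior parameters (Ibragimov and Has'minskii, 1981, Chapter III). So if $\lambda_L\to\lambda$ in $\Lambda_H$, then under $P_{\lambda_L}$,
$$\sqrt L\Big(\sqrt{\hat\lambda_S}-\sqrt{\lambda_L}\Big)\Rightarrow Z/2\quad\text{in }L^2,\tag{7}$$
where $Z$ is standard Gaussian on the $H$-dimensional span of the functions $\kappa_i/\sqrt\lambda$.

Second, local experiments converge in Le Cam distance, on compact parameter sets, to the Gaussian shift experiment (Le Cam and Yang, 2000). With the orthonormal basis $e_i$ of Section A, put
$$\mu_\theta=\lambda_0+\sqrt{\lambda_0/L}\,\sum_i\theta_ie_i.$$
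A diagonal argument then gives Markov kernels $M_L$ from $\mathbb R^H$ to streams such that, for all fixed $\theta,\theta'$,
$$\mathrm{TV}(M_LN(\theta,I),P_{\mu_\theta})\to0,\qquad Lh^2(\mu_\theta,\mu_{\theta'})\to\|\theta-\theta'\|_2^2/4.\tag{8}$$

**Upper bounds.** Fix $u\ge1$ and $a>(u^2-1)/2$. Choose $\gamma>0$ with $1+2a>u^2(1+\gamma)$, and set
$$L=\lceil aH/\Delta^2\rceil,\qquad r^2=(1+\gamma)H/(2L).$$
Take any sequence of equal or separated pairs as $\Delta\to0$, and pass to a subsequence. If $Lh^2\to\infty$, then $\hat d_h>ur$ with probability tending to one. Otherwise we may assume that the intensities have a common limit and that the difference of their square roots, multiplied by $\sqrt L$, converges to some $w$. By (7),
$$L\hat d_h^{\,2}\Rightarrow\|w+Z/\sqrt2\|_2^2 .$$
Here $w=0$ for equal pairs, and $\|w\|_2^2\ge aH$ for separated pairs.

The limit has mean $\|w\|_2^2+H/2$ and variance $2\|w\|_2^2+H/2$. Apply Chebyshev's inequality. For large $H$ and then small $\Delta$, we get $\hat d_h\le r$ for equal pairs and $\hat d_h>ur$ for separated pairs, each with probability at least $1-\delta$, uniformly over $\Lambda_H$.

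Taking $u=C$ gives the upper bound in (b). For (a), take $u=q-1$ and note that $\hat d_h>ur$ implies $\lceil\hat d_h/r\rceil\ge q\ge C$.

**Lower bounds.** Fix $a>0$. Suppose that, for arbitrarily large $H$ and along a sequence $\Delta\to0$, metrics of contrast $C$ exist at $L=\lfloor aH/\Delta^2\rfloor$.

Fix $v>0$ and put $\zeta_0=v/(1+v)$. For $0\le\zeta\le\zeta_0$, let $X,X'$ be jointly Gaussian, each with law $N(0,(1+v)I)$, and with cross-covariance $(1+v)\zeta I$. Let $\Pi_\zeta$ be the law of the two streams obtained by applying $M_L$ independently to $X$ and $X'$.

We can write $X=\theta+\xi$ and $X'=\theta'+\xi'$, where $\xi,\xi'$ are independent standard Gaussian noises and
$$\theta-\theta'\sim N\Big(0,\ 2\Big[\frac{1-\zeta}{1-\zeta_0}-1\Big]I\Big).$$
By (8), the intensities are eventually separated if $\|\theta-\theta'\|_2^2>4aH$. Integrating over $\theta,\theta'$ and using the law of large numbers gives
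$$\Pi_{\zeta_0}(d>1)\le\delta+o(1),\qquad \Pi_\zeta(d<C)\le\delta+o(1)\quad\text{if }\frac{1-\zeta}{1-\zeta_0}>1+2a.\tag{9}$$
Here $o(1)$ vanishes as $\Delta\to0$ and then $H\to\infty$.

(a) We use a Gaussian rotation chain, as Kindler and O'Donnell (2012) did for noise sensitivity. Put $k=q-1<C$, and suppose $1+2a<k^2$. Choose $\alpha>0$ so small that $k\alpha\le\pi/2$ and
$$\frac{1-\cos k\alpha}{1-\cos\alpha}>1+2a.$$
Choose $v$ with $\zeta_0=\cos\alpha$. For independent standard Gaussian vectors $Z,Z'$, apply $M_L$ independently to
$$X_i=\sqrt{1+v}\,(Z\cos i\alpha+Z'\sin i\alpha),\qquad0\le i\le k.$$
Consecutive streams have law $\Pi_{\zeta_0}$, and the endpoints have law $\Pi_{\cos k\alpha}$. Either some step is longer than 1, or the endpoints are within distance $k<C$. So (9) gives $1\le q\delta+o(1)$, a contradiction. Hence $a\ge(k^2-1)/2=q(q-2)/2$.

(b) We use the spectral obstruction to Hilbert embeddings (Linial, London and Rabinovich, 1995). Suppose $1+2a<C^2$, and choose $v$ with $1+2a<1+v<C^2$.

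The Gaussian kernel is positive definite, so $1-e^{-\gamma d^2}=\|\Psi(S)-\Psi(S')\|^2$ for a bounded Hilbert-valued map $\Psi$. Center $\Psi$ under the law of one stream. The maximal correlation between $X$ and $X'$ is $\zeta$ (Gebelein's inequality), so under $\Pi_{\zeta_0}$,
$$E\langle\Psi(S),\Psi(S')\rangle\le\zeta_0E\|\Psi\|^2.$$
It follows that
$$E_{\Pi_0}(1-e^{-\gamma d^2})\le(1+v)\,E_{\Pi_{\zeta_0}}(1-e^{-\gamma d^2}).$$
By (9), $(1-\delta)(1-e^{-\gamma C^2})\le(1+v)(\gamma+\delta)$. With $\gamma=\sqrt\delta$, this is false for all small $\delta$, because $1+v<C^2$. ∎

## E Proof of Theorem 4

**Upper bounds.** Use Proposition 2 with error at most $(1-p)/N^2$. With probability at least $p$, every pair is judged correctly. Seeded classes then have weight zero and all other streams have weight one, so the seeding succeeds.

For $\hat d_\rho$, let $\varepsilon_i$ be the $\rho$-error of the fit to stream $i$. By Proposition 1, all $\varepsilon_i$ are at most $\Delta/5$, except with probability $N2^He^{-cL\Delta^2}$. Condition on such data. Within-class distances are at most $2\Delta/5$ and between-class distances are at least $3\Delta/5$. So any $K$ seeds from different classes succeed.

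On an unseeded class, $D\ge3\Delta/5$ and $D^2$ varies by a factor less than 3. Given that the next seed falls in this class, each of its streams is therefore chosen with probability at most $3/n$.

As long as no class has been repeated, the seeded classes have total weight at most $2\sum_i\varepsilon_i^2+2n\sum_{\text{seeds }i}\varepsilon_i^2$. The expectation of this quantity on that event is at most $8\sum_i\varepsilon_i^2$. So the probability of a repeat is at most
$$\sum_{u=1}^{K-1}\frac{8\sum_i\varepsilon_i^2}{un(3\Delta/5)^2}.$$
By Proposition 1, its expectation is $O(HK\log K/(L\Delta^2))$. This proves the upper bound.

**Overview of the lower bound.** We first join two independent streams by a short chain in which every link looks like a pair from one class. The triangle inequality then forces the classes to have some spread under any metric. That spread diverts one of the late draws to a class that already has a seed.

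**Lemma 2.** There are a prior $\pi$ on $\Lambda_H$, an integer $k\le2R+5$ and random streams $S_0,\dots,S_k$ such that:

1. each pair $(S_{i-1},S_i)$ has law $\int P_\lambda\otimes P_\lambda\,d\pi(\lambda)$;
2. $S_0$ and $S_k$ are independent;
3. two independent draws from $\pi$ satisfy (5).

**Proof.** Let $J$ be the least even integer with $J\ge R$, and put $k=2J+1$. Under $\pi$, take $\lambda_a$ with $a_j=\langle\theta_j/J\rangle$, where the $\theta_j$ are independent and uniform on $\mathbb Z/J\mathbb Z$. This gives property 3. By independence of the blocks, it suffices to construct the chain for one block.

Let $Q_\theta$ be the law of that block. By (4), $\mathrm{TV}(Q_\theta,Q_{\theta+1})\le1/2$. So there is a probability measure $\nu_{\theta+1/2}$ such that $\frac12\nu_{\theta+1/2}$ lies below both laws. Consequently
$$Q_\theta=\tfrac14\nu_{\theta-1/2}+\tfrac12\nu_\theta+\tfrac14\nu_{\theta+1/2}$$
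for some probability measure $\nu_\theta$. We can thus generate the block from $\nu_X$, where the *position* is $X=\theta+\xi$ modulo $J$, and $\xi$ equals $-\frac12,0,\frac12$ with probabilities $\frac14,\frac12,\frac14$.

Give integer positions type 0 and half-integer positions type 1. Two positions drawn from a common uniform $\theta$ have the following law.

- Their types are independent fair bits.
- The step between them has length $0$ for types $00$, and length $\frac12$ for types $01$ and $10$. For types $11$, its length is $0$ or $1$ with equal probability.
- Given the types and the length, the first position is uniform within its type, and the sign of the step is fair and independent of it.

We now build positions $X_0,\dots,X_k$. Let the type of $X_0$ be a fair bit. Let the other types follow the periodic pattern $0011$ with an independent uniform phase. Consecutive types are then independent fair bits, and so are the two endpoint types. Assign step lengths by the rule above. At least $J$ steps have length $\frac12$.

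Draw $X_0$ and $X_k$ independently and uniformly within their types. With all signs positive, the steps sum to $X_k-X_0$ modulo 1. Reversing a half step lowers the sum by 1. So we can choose the signs to make the sum equal to $X_k-X_0$ modulo $J$.

Finally, apply a single uniformly random map $x\mapsto\pm x+b$, with $b\in\mathbb Z/J\mathbb Z$, to the whole path. Each consecutive pair now has the law described above. The endpoints remain independent and uniform. Generate the blocks independently from $\nu_{X_0},\dots,\nu_{X_k}$. ∎

Fix any metric $d$. Draw the $K$ intensities independently from $\pi$, and let $\nu=\int P_\lambda\,d\pi$ be the law of one stream.

**Step 1: a scale for the metric.** Let $t_0$ be the infimum of the radii of balls with $\nu$-mass at least $1/2$.

If $t_0=0$, then $\nu\otimes\nu(d=0)\ge1/4$. Two streams from different classes at distance zero make success impossible. Pairing the classes bounds the success probability by $(3/4)^{\lfloor K/2\rfloor}$, which tends to zero.

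Otherwise put $t=t_0/2$. Every ball of radius $t$ has mass below $1/2$, and some ball $B(z,4t)$ has mass at least $1/2$. Define
$$g(x)=\min\{t,\,(5t-d(x,z))_+\},\qquad\bar d(x,y)=\min\{d(x,y),\,g(x)+g(y)\}.$$
Since $g$ is nonnegative and 1-Lipschitz, $\bar d$ is a pseudometric. It is bounded by $2t$.

With probability at least $1/4$, we have both $S_0\in B(z,4t)$ and $d(S_0,S_k)>t$. In that case $\bar d(S_0,S_k)\ge t$. Summing along the chain gives
$$E\,\bar d(S_0,S_1)\ge\frac t{4k}.$$

Let $w_j$ be the average of $\bar d$ over the $\binom n2$ pairs of streams in class $j$. Let $p_j$ be the fraction of that class lying in $B(z,4t)$. The classes are independent, so Chernoff's bound shows that
$$\sum_jw_j\ge\frac{Kt}{8k},\qquad\sum_jp_j\ge\frac K4,\tag{10}$$
except with probability $e^{-K/(64k)}+e^{-K/16}$. Fix data satisfying (10).

**Step 2: the late draws.** Call a class *near* if it has a stream in $B(z,5t)$. All other classes have $w_j=p_j=0$, so there are at least $K/4$ near classes. Call a partial set of seeds *viable* if it extends to a successful set. Put $u_0=\lfloor K/(32k)\rfloor$.

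Consider a viable set that leaves $u\le u_0$ near classes unseeded. By (10),
$$\sum_{j\text{ seeded}}w_j\ge\frac{Kt}{16k},\qquad\sum_{j\text{ seeded}}p_j\ge\frac K8.\tag{11}$$
Let $\Phi$ be the sum of $D^2$ over all streams in seeded classes. Drawing any of these streams causes failure.

By viability, $D$ on a seeded class is the distance to that class's own seed. Hence $w_j\le\frac2n\sum_{x\in\text{class }j}D(x)$. The first bound in (11) and the Cauchy–Schwarz inequality give
$$t\le32k\sqrt{\Phi/N}.$$
By the second bound, at least $N/8$ streams from seeded classes lie in $B(z,4t)$. One of them has $D\le\sqrt{8\Phi/N}$. Thus every $y\in B(z,5t)$ satisfies
$$D(y)\le9t+\sqrt{8\Phi/N}\le300k\sqrt{\Phi/N}.$$

Each unseeded near class contains such a stream $y$. A new seed $x$ in that class preserves viability only if $d(y,x)\le D(y)$, which forces $D(x)\le2D(y)$. The viable choices in that class therefore have total weight at most
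$$n(600k)^2\,\Phi/N=\Phi/\beta,\qquad\beta:=K/(600k)^2 .$$

At each draw, the probability of a viable choice in a near class is thus at most $u/\beta$ times the probability of a fatal choice. Draws from other classes leave $u$ unchanged. So the run passes from $u$ to $u-1$ while staying viable with probability at most $u/(u+\beta)$.

A successful run makes this passage for every $u\le u_0$. Put $\beta'=\min(\beta,1)$. Since $1+\beta/u\ge(1+1/u)^{\beta'}$, the success probability is at most
$$\prod_{u=1}^{u_0}\frac u{u+\beta}\le(u_0+1)^{-\beta'}\le\Big(\frac K{32k}\Big)^{-\beta'}.\tag{12}$$

**Step 3: conclusion.** Suppose $L\le\gamma HK\log K/\Delta^2$. For large $K$, Lemma 2 gives $k^2\lesssim\gamma K\log K$. Then $K/(32k)\ge K^{1/3}$ and $\beta\gtrsim1/(\gamma\log K)$. By Step 1 and (12), the success probability averaged over the prior is at most $e^{-c/\gamma}+o(1)$ as $K\to\infty$.

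By (5), the intensities are pairwise separated except with probability $K^2e^{-m/25}$. This is $o(1)$ when $H\ge c_0\log N$ and $c_0$ is large. Choose $\gamma$ with $e^{-c/\gamma}<p/2$, and then take $K_0$ large. For every metric, some separated configuration then has success probability below $p$. ∎
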